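# Stochastic ADMM with a Rank-Deficient Constraint Matrix Can Follow Any Strongly Monotone Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraint matrix $A$ has full column rank, stochastic ADMM with a large penalty follows a noisy gradient flow of the objective. We determine what happens when $A$ has a kernel and the proximal weight stays fixed. A continuous limit still exists, but its drift is a monotone vector field that need not be a gradient. If the proximal weight is positive and $\dim\ker A>\operatorname{rank}A$, the drifts of smooth strongly convex problems are, on any ball, exactly the strongly monotone Lipschitz fields. The drift and the objective can moreover be prescribed independently. A one-dimensional kernel already produces arbitrarily weakly damped rotations. We also find the sharp region for the numerical range of the Jacobian of the drift.

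## 1 Introduction

Many regularized learning problems take the form
$$\min_{x\in\mathbb R^d}\ V(x):=f(x)+g(Ax),\qquad f(x)=\mathbb E_\xi f(x,\xi),$$
with convex $f(\cdot,\xi)$ and $g$. Stochastic ADMM introduces $z=Ax$ and uses one fresh sample per iteration. With penalty $\rho>0$, proximal weight $\tau\ge0$ and relaxation $\alpha\in(0,2)$, the updates are
$$\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\Big\{f(x,\xi_{k+1})+\tfrac\rho2|Ax-z_k+u_k|^2+\tfrac\tau2|x-x_k|^2\Big\},\\
z_{k+1}&=\operatorname*{argmin}_z\Big\{g(z)+\tfrac\rho2|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k|^2\Big\},\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.
\end{aligned}\tag{1.1}$$
For $\alpha=1$ this is the online ADMM of Wang and Banerjee [15]. In general it is the generalized stochastic ADMM of Li [11] with both explicitness parameters equal to zero. For $\rho\to\infty$ and $\tau/\rho\to c$, Li obtains the stochastic modified equation
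$$\widehat M\,dX_t=-\nabla V(X_t)\,dt+\rho^{-1/2}\sigma(X_t)\,dW_t,\qquad \widehat M=cI+\alpha^{-1}A^\top A.\tag{1.2}$$
That result allows $c=0$ but assumes that $A$ has full column rank. The assumption fails for difference matrices, for graph incidence matrices, and whenever some coefficients are unpenalized. In these cases $\widehat M$ is singular at $c=0$.

We ask: *what replaces (1.2) when $A$ has a kernel and $\tau$ is fixed, and which dynamics can occur?*

## 2 Main results

Put $n=\operatorname{rank}A$ and $r=\dim\ker A$. Write $x=(p,y)\in\mathbb R^n\times\mathbb R^r$ in orthonormal coordinates such that $Ax=A_1p$, and set
$$M=\alpha^{-1}A_1^\top A_1,\qquad \bar f(p)=\min_y f(p,y),\qquad \bar g(p)=g(A_1p).$$
Read formally at $c=0$, the deterministic part of (1.2) predicts $M\dot p=-\nabla\bar f-\nabla\bar g$. This prediction can be arbitrarily wrong.

(i) As $\rho\to\infty$, the iterates follow $M\dot p=-b_\tau(p)-\nabla\bar g(p)$, where $b_\tau$ is an average over a Markov chain in $\ker A$. A modified equation captures the fluctuations with error $o(\rho^{-1/2})$ (Theorem 3.2).

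(ii) The field $b_\tau$ is strongly monotone and cocoercive. It is a gradient if $\tau=0$ or if the losses are quadratic. In general its Jacobian has numerical range in an explicit lens, which is sharp (Theorem 3.3).

(iii) If $\tau>0$ and $r>n$, every strongly monotone Lipschitz field on a ball equals $b_\tau$ for a problem with two samples. At the same time $\bar f$ can be any smooth strongly convex function there, up to a constant (Theorem 3.4).

### 2.1 Contributions

The main contribution is the characterization in (ii) and (iii). It shows that convexity of the losses survives the limit only as monotonicity. The smoothness constant is also preserved, up to an arbitrarily small loss, when $r>2n$. For this refinement we show that a kernel dimension proportional to $n$ is necessary.

The proof has two parts. First, one kernel coordinate can store the recent samples, so that independent sampling imitates a cyclic schedule of convex losses. Second, a suitable schedule moves the other kernel coordinates around a loop, and the mean reaction on $p$ is the prescribed field.

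### 2.2 Related work

Continuous limits of deterministic ADMM were derived by França, Robinson and Vidal [7] and by Yuan, Zhou, Li and Sun [17]. Stochastic versions appear in [18, 11], and nonconvex linearized versions in [10]. These limits are driven by the gradient or subgradient of the objective. We know of no earlier treatment of a singular $\widehat M$ caused by $\ker A$. The averaging in Theorem 3.2 uses the classical Poisson equation method [3]. The gradient formula for quadratic losses is a partial form of the proximal average [16].

Non-variational behaviour is known for periodic projections [2], contrastive divergence [13] and federated averaging [4]. Those works show that a potential may fail to exist. Here we identify all the fields that occur.

Our constructions borrow several ideas. Monotone operators were represented by convex functions of twice as many variables by Fitzpatrick [6] and Ghoussoub [8]. Smooth convex interpolation is due to [14, 1], and it was used to build cycles of the heavy-ball method in [9]. A mean force proportional to the area of a loop is familiar from geometric pumping [12]. Lemma 4.2 is an explicit Rokhlin tower.

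## 3 Continuous limit of rank-deficient stochastic ADMM

### 3.1 Convex interpolation and the kernel chain

For $0<\mu<L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The symbol $\Delta$ denotes the difference of a quantity between two points, the primed one minus the unprimed one.

**Theorem 3.1** ([1], applied after subtracting $\frac\mu2|X|^2$; see [14] for finite families). *A family of triples $(X,G,\varphi)$ is of the form $(X,\nabla F(X),F(X))$ for some $F\in\mathcal F_{\mu,L}$ if and only if every ordered pair satisfies*
$$D:=\Delta\varphi-\langle G,\Delta X\rangle\ \ge\ \frac\mu2|\Delta X|^2+\frac{|\Delta G-\mu\Delta X|^2}{2(L-\mu)}.\tag{3.1}$$

A problem is *of class $(\mu,L)$* if $f(\cdot,\xi)\in\mathcal F_{\mu,L}$ for every $\xi$, and $f(0,\xi)$ and $\nabla f(0,\xi)$ are bounded. Throughout, $g$ is convex with Lipschitz gradient.

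Define
$$T(p,y,\xi)=\operatorname*{argmin}_{y'}\Big\{f(p,y',\xi)+\tfrac\tau2|y'-y|^2\Big\}.$$
Strong convexity gives
$$(\tau+\mu)|\Delta T|\le\tau|\Delta y|+L|\Delta p|.\tag{3.2}$$
So for fixed $p$ and i.i.d. samples $(\xi_k)_{k\in\mathbb Z}$, the recursion
$$\tau(Y_k-Y_{k-1})+\partial_yf(p,Y_k,\xi_k)=0\tag{3.3}$$
has a unique bounded solution $(Y_k(p))_{k\in\mathbb Z}$. It is stationary, it is $L/\mu$-Lipschitz in $p$, and it attracts all forward solutions geometrically. Define the *drift* and the long-run covariance by
$$b_\tau(p)=\mathbb E\,\partial_pf(p,Y_k,\xi_k),\qquad 
\Sigma_\tau(p)=\lim_{N\to\infty}\frac1N\operatorname{Cov}\sum_{k=1}^N\partial_pf(p,Y_k,\xi_k).$$

### 3.2 Main results

**Theorem 3.2 (continuous limit).** *Fix a problem of class $(\mu,L)$, parameters $\tau\ge0$ and $\alpha\in(0,2)$, a point $x_0=(p_0,y_0)$ and a horizon $t_1$. Run (1.1) with $\epsilon=1/\rho$, $z_0=Ax_0$ and $u_0=\epsilon\nabla g(z_0)$. Let*
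$$M\dot P_t=-b_\tau(P_t)-\nabla\bar g(P_t),\qquad P_0=p_0.\tag{3.4}$$
*Then $\mathbb E\max_{k\le t_1/\epsilon}|p_k-P_{k\epsilon}|^2\le C\epsilon$ for small $\epsilon$. The matrix $\Sigma_\tau$ exists and is continuous. Any weak solution of*
$$M\,dX_t=-\big(b_\tau+\nabla\bar g\big)(X_t)\,dt+\sqrt\epsilon\,\Sigma_\tau(X_t)^{1/2}dW_t,\qquad X_0=p_0,\tag{3.5}$$
*can be coupled with the iterates so that $\epsilon^{-1/2}\max_{k\le t_1/\epsilon}|p_k-X_{k\epsilon}|\to0$ in probability.*

**Theorem 3.3 (constraints on the drift).** *Consider a problem of class $(\mu,L)$.*

*(i) The field $b=b_\tau$ satisfies*
$$\langle\Delta b,\Delta p\rangle\ge\max\big\{\mu|\Delta p|^2,\ |\Delta b|^2/L\big\}.\tag{3.6}$$

*(ii) If $\tau=0$, or if every loss is quadratic, then $b_\tau$ is a gradient.*

*(iii) Let $\tau>0$. For almost every $p$, the complex numerical range of $Db_\tau(p)$ lies in the lens*
$$\mathcal L=\Big\{\zeta:\ \Big|\zeta-\frac{L+\mu}2\Big|^2+\Gamma|\operatorname{Im}\zeta|\le\Big(\frac{L-\mu}2\Big)^2\Big\},\qquad 
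\Gamma=\frac{\sqrt{\mu L(\mu+2\tau)(L+2\tau)}}{\tau}.$$
*If $n\ge2$ and $r\ge3$, no smaller closed convex set works for all problems of class $(\mu,L)$.*

The lens collapses to $[\mu,L]$ as $\tau\to0$. For any fixed $\tau>0$, it expands to the disc with diameter $[0,L]$ as $\mu\to0$.

For the converse, fix $\tau>0$, a closed ball $K\subset\mathbb R^n$ and a function $U\in\mathcal F_{\mu_0,L_0}$ on $\mathbb R^n$. Call a field $b:K\to\mathbb R^n$ *realizable in class $(\mu,L)$* if some problem of that class has the following properties:

- $\xi$ takes two values, and the two losses differ by a linear function of $y$;
- $b_\tau=b$ and $\nabla\bar f=\nabla U$ on $K$.

**Theorem 3.4 (realization of monotone fields).** *Let $b$ satisfy (3.6) on $K$ with constants $(\mu_0,L_0)$.*

*(i) If $r\ge n+1$, then $b$ is realizable in some class.*

*(ii) If $r\ge1$ and $b(p)=\nabla W(p)+Sp$, with $W\in\mathcal F_{\mu_0,L_0}$ and $S^\top=-S$, then $b$ is realizable in some class.*

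*(iii) Let $r\ge2n+1$ and $L>L_0$. For some $\mu>0$, the field $b$ is a uniform limit of fields realizable in class $(\mu,L)$. If also $L>\tau$, it is itself realizable in that class.*

*(iv) If $r<\lfloor n/2\rfloor$, then for every $L$ the approximation in (iii) fails for some linear $b$ with $L_0<L$.*

Every strongly monotone Lipschitz field satisfies (3.6) for some constants. This gives the following characterization.

**Corollary 3.5.** *Let $\tau>0$ and $\dim\ker A>\operatorname{rank}A$. A field on a ball is the drift of a problem of some class $(\mu,L)$ if and only if it is strongly monotone and Lipschitz.*

**Remark 3.6.** Our examples have large noise in one kernel direction, and some such feature is unavoidable. Let $y^*$ minimize $f(p,\cdot)$. By (3.3),
$$(\tau+\mu)|Y_k-y^*|\le|\tau(Y_{k-1}-y^*)-\partial_yf(p,y^*,\xi_k)|.$$
Squaring and using stationarity gives
$$|b_\tau(p)-\nabla\bar f(p)|^2\le\frac{L^2\,\mathbb E|\partial_yf(p,y^*,\xi)|^2}{\mu(\mu+2\tau)}.$$
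For a fixed problem, therefore, increasing $\tau$ removes the discrepancy. Increasing $\rho$ does not.

## 4 Proofs of the main theorems

### Proof of Theorem 3.2

*Step 1: elimination of $z$ and $u$.* Put $e_k=Ax_{k+1}-z_k$ and $w_k=z_k+u_k$. The optimality conditions in (1.1) give $u_k=\epsilon\nabla g(z_k)$ and
$$\begin{gathered}
y_{k+1}=T(p_{k+1},y_k,\xi_{k+1}),\qquad w_{k+1}=w_k+\alpha e_k,\\
A_1^\top e_k=-\epsilon\big[\partial_pf(x_{k+1},\xi_{k+1})+A_1^\top\nabla g(z_k)+\tau(p_{k+1}-p_k)\big].
\end{gathered}\tag{4.1}$$
Let $A_1^+=(A_1^\top A_1)^{-1}A_1^\top$, $\Pi=I-A_1A_1^+$ and $\Theta_k=1+\max_{j\le k}|w_j|$.

Since $p_{k+1}=A_1^+(z_k+e_k)$, we have $|p_{k+1}|\le C\Theta_k+C\epsilon(|x_k|+|x_{k+1}|)$. By (3.2), $\max_{j\le k}|y_j|\le C(1+\max_{j\le k}|p_j|)$. Hence $\max_{j\le k+1}|x_j|\le C\Theta_k$ for small $\epsilon$.

Now $\Pi e_k=\Pi(u_k-w_k)$, so (4.1) gives
$$w_{k+1}=(I-\alpha\Pi)w_k+O(\epsilon\Theta_k).$$
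As $\|I-\alpha\Pi\|\le1$, all iterates are bounded by a deterministic constant for $k\le t_1/\epsilon$. As $|1-\alpha|<1$ and $\Pi w_0=O(\epsilon)$, we also get $\Pi w_k=O(\epsilon)$. It follows that $p_k-A_1^+w_k$, $p_{k+1}-p_k$ and $z_k-A_1p_k$ are all $O(\epsilon)$.

Put $G(p,y,\xi)=\partial_pf(p,T(p,y,\xi),\xi)$. Summing (4.1) yields
$$M(p_k-p_0)=-\epsilon\sum_{j<k}\big[G(p_j,y_j,\xi_{j+1})+\nabla\bar g(p_j)\big]+O(\epsilon).\tag{4.2}$$
Moreover $y_{j+1}=T(p_j,y_j,\xi_{j+1})+O(\epsilon)$.

*Step 2: averaging.* Let $Y^{p,y}_j$ solve (3.3) forward from $y$, and define
$$\psi(p,y)=\sum_{j\ge0}\big[\mathbb E\,G(p,Y_j^{p,y},\xi_{j+1})-b_\tau(p)\big].$$
By (3.2), the terms are uniformly Lipschitz and decay geometrically on bounded sets. So on such sets $\psi$ has modulus of continuity $C\delta\log(1/\delta)$ for small $\delta$. The function
$$\mathfrak d(p,y,\xi)=G(p,y,\xi)-b_\tau(p)+\psi(p,T(p,y,\xi))-\psi(p,y)$$
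has mean zero in $\xi$. Telescoping along the stationary chain shows that $\Sigma_\tau(p)=\mathbb E[\mathfrak d\mathfrak d^\top(p,Y_0,\xi_1)]$. This is continuous and of at most quadratic growth.

Telescoping in (4.2) gives
$$M(p_k-p_0)=-\epsilon\sum_{j<k}(b_\tau+\nabla\bar g)(p_j)+\sqrt\epsilon\,\mathcal M_k+O\big(\epsilon\log(1/\epsilon)\big),\tag{4.3}$$
where $\mathcal M_k=-\sqrt\epsilon\sum_{j<k}\mathfrak d(p_j,y_j,\xi_{j+1})$ is a martingale with increments $O(\sqrt\epsilon)$. The inequalities of Doob and Gronwall give the first assertion.

*Step 3: fluctuations.* Split the predictable quadratic variation of $\mathcal M$ into blocks of $\ell$ steps, and freeze $p$ at the start of each block. This changes $(p_j,y_j)$ by $O(\ell\epsilon)$. By the contraction (3.2), the block average of the frozen conditional covariance tends to $\Sigma_\tau(p)$ in $L^1$ as $\ell\to\infty$, uniformly over bounded starting points.

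Let $\epsilon\to0$ and then $\ell\to\infty$. The quadratic variation at step $\lfloor t/\epsilon\rfloor$ tends to $\int_0^t\Sigma_\tau(P_s)ds$. By the martingale central limit theorem [5, Theorem 7.1.4], the interpolated process $\mathcal M$ converges in law to $\int_0^\cdot\Sigma_\tau(P)^{1/2}dW$.

The process $\int_0^\cdot\Sigma_\tau(X)^{1/2}dW$ has the same limit, because $X\to P$. The two can therefore be coupled so that their uniform distance tends to zero in probability. Subtract (3.5) from (4.3) and apply Gronwall's inequality. ∎

### Proof of Theorem 3.3, except for sharpness

(i) Run the chains for $p$ and $p'$ with the same samples. By (3.3) and stationarity,
$$\mathbb E\langle\Delta\nabla f,(\Delta p,\Delta Y_k)\rangle=\langle\Delta b_\tau,\Delta p\rangle-\tfrac\tau2\mathbb E|\Delta Y_k-\Delta Y_{k-1}|^2.$$
The integrand on the left is at least $\mu|\Delta p|^2$ and at least $|\Delta\partial_pf|^2/L$. Jensen's inequality gives (3.6).

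(ii) Let $\tilde f(p,y,\xi)$ be the minimum value in the definition of $T$. It is convex, with gradient $(G,\tau(y-T))$. In both cases this gradient is affine in $y$. Since $Y_{k-1}$ is independent of $\xi_k$, the gradient of $\mathbb E\tilde f$ at $(p,\mathbb EY_0)$ is $(b_\tau(p),0)$. Hence $b_\tau=\nabla\min_y\mathbb E\tilde f(\cdot,y,\xi)$.

(iii) Mollifying the losses preserves the class and changes their gradients by a uniformly small amount. By (3.3), the drift also changes by a uniformly small amount, so the Jacobians converge weakly. Matrices with numerical range in $\mathcal L$ form a closed convex set. We may therefore assume that the losses are smooth.

The backward iterates defining $Y_k(p)$ then converge locally uniformly together with their first derivatives. Let $H=\nabla^2f(p,Y_k,\xi_k)$ and
$$B=H_{pp}+H_{py}\,DY_k,\qquad\text{so that}\qquad Db_\tau=\mathbb EB.\tag{4.4}$$
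For a unit vector $v\in\mathbb C^n$, put $\eta_k=DY_k\,v$ and $X=(v,\eta_k)$. Differentiating (3.3) gives
$$HX=\big(Bv,\ -\tau(\eta_k-\eta_{k-1})\big).$$
Let $\zeta=\langle Db_\tau v,v\rangle$ and $a=\mathbb E|\eta_k|^2$. Write $\mathbb E\langle\eta_{k-1},\eta_k\rangle=a\omega$ with $|\omega|\le1$. Then
$$\mathbb E\langle HX,X\rangle=\zeta-\tau a(1-\omega).\tag{4.5}$$
The left side is real, so $|\operatorname{Im}\zeta|=\tau a|\operatorname{Im}\omega|$.

Since the spectrum of $H$ lies in $[\mu,L]$, we have $(L+\mu)\langle HX,X\rangle\ge|HX|^2+\mu L|X|^2$. Take expectations and put $\Lambda=\tau(L+\mu+2\tau)$. This gives
$$(L+\mu)\operatorname{Re}\zeta-|\zeta|^2-\mu L\ \ge\ a\big[\Lambda(1-\operatorname{Re}\omega)+\mu L\big].$$
Finally $\Lambda^2+\tau^2\Gamma^2=(\Lambda+\mu L)^2$, so Cauchy–Schwarz gives
$$\Lambda(1-\operatorname{Re}\omega)+\mu L\ge\tau\Gamma|\operatorname{Im}\omega|.\tag{4.6}$$
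Hence $\zeta\in\mathcal L$. ∎

### Simulating a schedule with independent samples

In the next three lemmas we reserve one kernel coordinate $s$ as a clock, and $y\in\mathbb R^{r-1}$ denotes the others. We assume that $U$ and $F_0,\dots,F_N$ belong to $\mathcal F_{\mu,L}$, where each $F_j$ is a function of $(p,y)$.

For $\kappa\in(\mu,L)$ and i.i.d. two-valued real $\xi_k$, put
$$\lambda=\frac\tau{\tau+\kappa},\qquad\sigma_k=\sum_{i\ge0}\lambda^i\xi_{k-i},\qquad F_*(p,y)=U(p)+\tfrac\kappa2|y|^2.$$

**Lemma 4.1.** *Let $\chi_0,\dots,\chi_N,\chi_*$ be a Lipschitz partition of unity on $\mathbb R$ with $\chi_*(\mathbb E\sigma_0)=1$. Put $F^\sigma=\sum_j\chi_j(\sigma)F_j$ and $\mathcal S=\bigcup_j\{\chi_j=1\}$, with the index $*$ included. Let $\tilde Y_k$ be the bounded solution of*
$$\tau(\tilde Y_k-\tilde Y_{k-1})+\partial_yF^{\sigma_k}(p,\tilde Y_k)=0.$$
*Then $\beta(p)=\mathbb E\,\partial_pF^{\sigma_k}(p,\tilde Y_k)$ is a uniform limit of fields realizable in class $(\mu,L)$. If $\sigma_0\in\mathcal S$ almost surely, it is itself realizable.*

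*Proof.* Strong convexity gives $|\tilde Y_k|\le\mu^{-1}\max_j\sup_K|\partial_yF_j(\cdot,0)|$. Choose a ball $\mathcal B$ containing all $(p,\tilde Y_k)$ and $(p,0)$ with $p\in K$. For $\delta>0$ and large $R$, let
$$Z=R\mathcal S\ \cup\ \{s\in\delta\mathbb Z:\operatorname{dist}(s,R\mathcal S)\ge\delta\}.$$
This set is $2\delta$-dense in $\mathbb R$. Any two of its points either carry the same function $F^{s/R}$ or are at least $\delta$ apart.

At $(v,s)\in\mathcal B\times Z$, prescribe the value $F^{s/R}(v)+\kappa s^2/2$ and the gradient $(\nabla F^{s/R}(v),\kappa s)$. The difference between the two sides of (3.1) splits into an $s$-part and a $v$-part. The $s$-part equals
$$\frac{(\kappa-\mu)(L-\kappa)}{2(L-\mu)}|\Delta s|^2.$$
The $v$-part is nonnegative when the two functions agree, because $\mathcal F_{\mu,L}$ is convex. In general it is at least $-C|\Delta s|/R$, with $C$ independent of $R$.

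So (3.1) holds for large $R$, and there is an interpolant $\Phi\in\mathcal F_{\mu,L}$. On $\mathcal B\times\mathbb R$, its gradient is within $5L\delta$ of $(\nabla F^{s/R}(v),\kappa s)$. There is no error on $\mathcal B\times R\mathcal S$.

Take
$$f(p,y,s,\xi)=\Phi(p,y,s)-(\tau+\kappa)R\,\xi s.$$
Since $(\tau+\kappa)\sigma_k=\tau\sigma_{k-1}+(\tau+\kappa)\xi_k$, the bounded sequence $(\tilde Y_k,R\sigma_k)$ solves (3.3) up to an error of $5L\delta$. By strong convexity it is within $5L\delta/\mu$ of the true solution. Thus $|b_\tau-\beta|\le5L\delta(1+L/\mu)$ on $K$. If $\sigma_0\in\mathcal S$ almost surely, all these errors vanish.

The mean loss has gradient $(\nabla U(p),0,0)$ at $(p,0,R\,\mathbb E\sigma_0)$. Hence $\nabla\bar f=\nabla U$ on $K$. ∎

**Lemma 4.2.** *Let $\xi_k$ be fair signs, $N\ge1$ and $\delta\in(0,1)$. There are labels $J_k\in\{0,\dots,N\}$, given by a fixed function of finitely many of $\xi_k,\xi_{k-1},\dots$, with two properties. The sequence $(J_k)$ is a concatenation of zeros and copies of the word $1,2,\dots,N$. Each nonzero label has the same probability $\varpi\ge(1-\delta)/N$.*

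*Proof.* Let $a_k$ be the least $a\ge0$ such that $\xi_{k-a}=\dots=\xi_{k-a-\ell+1}=1$. If $a_k\ge1$, then $a_{k-1}=a_k-1$. So $\mathbb P(a_k=a)$ is nonincreasing in $a$ and at most $2^{-\ell}$.

Start a word at time $k$ when $a_k\in\{N,2N,\dots,\ell'N\}$. Two such times are at least $N$ apart. Their probability $\varpi$ satisfies $N\varpi\ge\mathbb P(N\le a_k<(\ell'+1)N)$. Choose $\ell$ large and then $\ell'$ large. ∎

For fair signs and $\lambda<1/2$, the map $(\xi_0,\xi_{-1},\dots)\mapsto\sigma_0$ is continuous, injective and never zero. The values of $\sigma_0$ on the events $\{J_0=j\}$ therefore form disjoint compact sets $\mathcal S_j$ that avoid $0=\mathbb E\sigma_0$.

**Lemma 4.3.** *Suppose that maps $y_0,\dots,y_N$ on $K$ satisfy $y_N=y_0$ and*
$$\partial_yF_j(p,y_j(p))=-\tau\big(y_j(p)-y_{j-1}(p)\big),\qquad1\le j\le N.$$
*Put $\beta_j(p)=\partial_pF_j(p,y_j(p))$.*

*(a) Suppose that $L>\tau$, $y_0=0$ and $\partial_yF_0(p,0)=0$. Then $(1-N\varpi)\beta_0+\varpi\sum_{j=1}^N\beta_j$ is realizable in class $(\mu,L)$, for any $\varpi$ supplied by Lemma 4.2.*

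*(b) For every $\tau>0$, the field $N^{-1}\sum_{j=1}^N\beta_j$ is a uniform limit of fields realizable in class $(\mu,L)$.*

*Proof.* (a) Choose $\kappa>\tau$, so that $\lambda<1/2$. Take a partition of unity with $\chi_j=1$ on $\mathcal S_j$ and $\chi_*(0)=1$. Then $\tilde Y_k=y_{J_k}(p)$, and Lemma 4.1 applies.

(b) Take $\xi_k\in\{0,1\}$ with $\mathbb P(\xi_k=1)=\delta$. Let $J_k\in\{1,\dots,N\}$ be congruent to $\lfloor\log_\lambda\sigma_k\rfloor$ modulo $N$. When $\xi_k=0$, this label advances by one. By stationarity, its law tends to the uniform law as $\delta\to0$.

If the last $\ell$ samples are zero, the bounded chain driven by $F_{J_k}$ is within $C(\tau/(\tau+\mu))^\ell$ of $y_{J_k}(p)$. Its mean force therefore tends to $N^{-1}\sum_j\beta_j$, uniformly on $K$, as $\delta\to0$.

Now fix $\delta$. The law of $\sigma_0$ is an infinite convolution of two-point laws with fixed weights, so it has no atoms, by Lévy's continuity criterion. Hence we can choose a partition of unity with $\chi_*(\mathbb E\sigma_0)=1$ for which $F^{\sigma_k}=F_{J_k}$ with probability arbitrarily close to one. By the same geometric forgetting, this changes the mean force arbitrarily little. Apply Lemma 4.1. ∎

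### Proof of Theorem 3.4

In (i) and (iii) we obtain each $F_j$ from Theorem 3.1, using the data
$$X=(p,y_j(p)),\qquad G=\big(\beta_j(p),\,-\tau(y_j(p)-y_{j-1}(p))\big),\qquad\varphi=\varphi_j(p),\qquad p\in K.\tag{4.7}$$
Here $y_{-1}=y_0=y_N=0$, and unused kernel coordinates are set to zero. Both $X$ and $G$ will be Lipschitz in $p$.

**(i)** The field $h=b-\mu_0\,\mathrm{id}$ is monotone and Lipschitz. Let $N=4q$ and take $\varpi\ge1/(8q)$ from Lemma 4.2. Put
$$c^*=q^{1/4},\qquad a^*=\frac1{2\varpi\tau c^*},\qquad\nu=\mu_0-\frac{\varpi\tau(a^*)^2}{q}\ \ge\ \mu_0-\frac2{\tau\sqrt q}.$$
Let $(a_j,c_j)$ go counterclockwise around the rectangle $[0,a^*]\times[0,c^*]$, starting at the origin, with $q$ equal steps per side. Write $a_j'=a_j-a_{j-1}$ and $c_j'=c_j-c_{j-1}$, with $a_0'=c_0'=0$. Define
$$\begin{aligned}
y_j&=a_jp+c_jh,\\
\beta_j&=\nu p+\tau\big[a_ja_j'\,p+(a_jc_j'-c_ja_j')\,h\big],\\
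\varphi_j&=\tfrac\nu2|p|^2-\tau\big[c_ja_j'\langle p,h\rangle+\tfrac12c_jc_j'|h|^2\big].
\end{aligned}$$
Expanding $D=\Delta\varphi_j-\langle\beta_j,\Delta p\rangle+\tau\langle a_j'p+c_j'h,\ a_j\Delta p+c_j\Delta h\rangle$ gives
$$D=\tfrac\nu2|\Delta p|^2-\tau c_ja_j'\langle\Delta h,\Delta p\rangle-\tfrac\tau2c_jc_j'|\Delta h|^2.$$
On the rectangle $c_ja_j'\le0$, so the middle term is nonnegative by monotonicity. Also $|c_jc_j'|\le q^{-1/2}$. Thus $D\ge\mu_0|\Delta p|^2/8$ for large $q$.

Consequently (3.1) holds for sufficiently small $\mu\le\mu_0$ and sufficiently large $L>\max(L_0,\tau)$. We have
$$\sum_ja_ja_j'=\frac{(a^*)^2}{q},\qquad\sum_j(a_jc_j'-c_ja_j')=2a^*c^*.$$
So the field realized by Lemma 4.3(a) is $\mu_0p+h=b$. The construction uses $n$ kernel coordinates and the clock.

**(ii)** Here one coordinate serves both as the clock and as the loop. It suffices to treat $r=1$, since further coordinates can be given a separate quadratic loss.

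For a closed polygon $0=m_0,m_1,\dots,m_N=0$ in $\mathbb R^n$, put $d_j=m_j-m_{j-1}$ and $c_j=m_j+d_j/2$, with $c_0=d_0=0$. Then
$$\sum_jc_jd_j^\top=\oint m\,dm^\top+\sum_jd_jd_j^\top.$$
The triangle $0\to v\to w\to0$ has $\oint m\,dm^\top=(vw^\top-wv^\top)/2$. Concatenating triangles, we can make the integral equal to $S$. Subdividing the edges, we can make $Q=\sum_jd_jd_j^\top$ satisfy $\|Q\|\le\mu_0/2$.

Fix this $Q$ and take labels from Lemma 4.2. Rescale the polygon by $(\varpi\tau)^{-1/2}$, so that
$$\varpi\tau\sum_jc_jd_j^\top=S+Q.$$
Let $\lambda=1/3$ and $\bar\sigma_j=\mathbb E[\sigma_0\mid J_0=j]$. Put $W_1=W-\frac12p^\top Qp$ and
$$\Phi_j(p,y)=W_1(p)+\tau(y-c_j^\top p)^2+2\tau R\,\bar\sigma_j\,c_j^\top p,\qquad\Phi_*(p,y)=U(p)+\tau y^2.$$
Prescribe the value and gradient of $\Phi_j$ on $\{(p,R\sigma+m_j^\top p):p\in K,\ \sigma\in\mathcal S_j\}$. Prescribe those of $\Phi_*$ on $K\times\{0\}$, to which we assign $\sigma=0$.

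On these sets the value is $\tau R^2\sigma^2+O(R)$, the $y$-derivative is $2\tau R\sigma+O(1)$, and the $p$-derivative is $O(R)$. For points in different sets, therefore,
$$D=\tau R^2|\Delta\sigma|^2+O(R)\ge1$$
once $R$ is large. Fix such an $R$. The data are bounded, and each $\Phi_j$ is strongly convex with Lipschitz gradient. So (3.1) holds for all pairs when $\mu$ is small and $L$ is large.

Let $\Phi$ be an interpolant and put $f=\Phi-3\tau R\,\xi y$. Since $3\sigma_k=\sigma_{k-1}+3\xi_k$, the sequence $Y_k=R\sigma_k+m_{J_k}^\top p$ solves (3.3). When $J_k=j$, the force is
$$\partial_pf(p,Y_k,\xi_k)=\nabla W_1(p)+\tau c_jd_j^\top p-2\tau R(\sigma_k-\bar\sigma_j)c_j.$$
Its mean is $\nabla W_1+(S+Q)p=b$. The data from $\Phi_*$ give $\nabla\bar f=\nabla U$ on $K$.

**(iii)** Write $b=\frac L2\mathrm{id}+h$. Then
$$\tfrac L4|\Delta p|^2-\tfrac1L|\Delta h|^2=\langle\Delta b,\Delta p\rangle-\tfrac1L|\Delta b|^2\ge\mu_0\big(1-\tfrac{L_0}L\big)|\Delta p|^2,$$
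so $\operatorname{Lip}h<L/2$. Fix $t_0\in(0,1)$ and $\delta_0>0$ with $L/4-(\operatorname{Lip}h)^2/(Lt_0^2)\ge\delta_0$.

For $\bar t\in[t_0,1]$, to be chosen below, put
$$a(p)=\tfrac L2p+h(p)/\bar t,\qquad m(p)=\frac{p-i\,a(p)}{\sqrt2}\in\mathbb C^n\simeq\mathbb R^{2n}.$$
The Lipschitz constant of $m$ is bounded independently of $\bar t$.

Choose a path $0=c_0,c_1,\dots,c_N=0$ in $\mathbb C$ as follows. Let $\theta=2\pi/q$ and $\tau\varrho^2\sin\theta=1$. Move along the real axis from $0$ to $\varrho$ in small steps. Make a number of full counterclockwise turns in steps of angle $\theta$. Then return to $0$ along the real axis.

Put $\gamma_j=\tau(c_j-c_{j-1})\overline{c_j}$ and $t_j=\operatorname{Im}\gamma_j$, with $c_{-1}=0$. On the real axis $t_j=0$. On the circle,
$$t_j=1,\qquad\operatorname{Re}\gamma_j=\tan(\theta/2),\qquad\tau|c_j-c_{j-1}|^2=2\tan(\theta/2).$$
So all the numbers $|\operatorname{Re}\gamma_j|$ and $|c_j-c_{j-1}|$ can be made arbitrarily small, whatever the number of turns.

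Use (4.7) with
$$y_j=c_jm,\qquad\beta_j=t_ja+(1-t_j)\tfrac L2p,\qquad\varphi_j=\tfrac12\langle p,\beta_j\rangle-\tfrac12(\operatorname{Re}\gamma_j)|m|^2.$$
In the real inner product,
$$\tau\langle y_j-y_{j-1},\Delta y_j\rangle=(\operatorname{Re}\gamma_j)\langle m,\Delta m\rangle+\tfrac{t_j}2\big(\langle a,\Delta p\rangle-\langle p,\Delta a\rangle\big).$$
It follows that $D=\frac12\langle\Delta\beta_j,\Delta p\rangle-\frac12(\operatorname{Re}\gamma_j)|\Delta m|^2$. For sufficiently fine steps,
$$D-\frac{|\Delta G|^2}{2L}\ge\frac{\delta_0}2|\Delta p|^2-\frac12\Big(|\operatorname{Re}\gamma_j|+\frac{\tau^2}L|c_j-c_{j-1}|^2\Big)|\Delta m|^2\ge\frac{\delta_0}4|\Delta p|^2.$$
Hence (3.1) holds with the given $L$ and a small $\mu\le\mu_0$.

Note that $\beta_j=\frac L2p+t_jh/\bar t$. With enough turns, $N^{-1}\sum_jt_j>t_0$. Take $\bar t$ equal to this average. Then Lemma 4.3(b) approximates $b$.

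If $L>\tau$, choose $\varpi$ so close to $1/N$ that $\varpi\sum_jt_j\ge t_0$, and take $\bar t=\varpi\sum_jt_j$ instead. Then Lemma 4.3(a) realizes $b$ exactly.

**(iv)** Let $O$ be the direct sum of $\lfloor n/2\rfloor$ quarter turns, with an additional entry $1$ if $n$ is odd. Put $B^*=\frac L2(I+O)$. For $t\in(0,1)$, the field $tB^*p$ satisfies (3.6) with constants $(tL/2,tL)$.

Suppose that all these fields could be approximated as in (iii). Then $B^*p$ would be a uniform limit on $K$ of drifts of problems with smoothness constant $L$. After mollification we may take their losses smooth.

Consider the random matrix $B$ of (4.4), with $p$ uniform in $K$. By the divergence theorem, $\mathbb EB\to B^*$ along this sequence. For real $v$, equation (4.5) and the inequality $|HX|^2\le L\langle HX,X\rangle$ give $\mathbb E|Bv|^2\le L\langle\mathbb EBv,v\rangle$. Therefore, in the Frobenius norm,
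$$\mathbb E\|B-\tfrac L2I\|_F^2\le\tfrac{nL^2}4=\|B^*-\tfrac L2I\|_F^2.$$
It follows that $\mathbb E\|B-B^*\|_F^2\to0$.

By (4.4), $B-B^\top$ has rank at most $2r$. But $B^*-B^{*\top}$ has rank $2\lfloor n/2\rfloor>2r$, a contradiction. ∎

### Proof of sharpness in Theorem 3.3(iii)

Identify a plane in the $p$-space and a plane in the $y$-space with $\mathbb C$. Apart from the clock, give every other coordinate the loss $\frac\mu2|\cdot|^2$. For $t\in(0,1)$ and $\theta\in2\pi\mathbb Q$, consider the periodic sequence
$$F_j(p,y)=\tfrac\mu2(|p|^2+|y|^2)+\tfrac{L-\mu}2\big|\sqrt t\,p+\sqrt{1-t}\,e^{-ij\theta}y\big|^2\ \in\ \mathcal F_{\mu,L}.$$
Put $w=\tau(1-e^{-i\theta})$. The periodic solution has the form $y_j=e^{ij\theta}\eta p$. Solving the linear equation for $\eta$ gives $\beta_j=\zeta p$, where
$$\frac{\zeta-\mu}{L-\zeta}=\frac t{1-t}\cdot\frac{w+\mu}{w+L},\qquad
\tan\arg\frac{w+\mu}{w+L}=\frac{(L-\mu)\tau\sin\theta}{\Lambda(1-\cos\theta)+\mu L}.$$
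By the equality case of (4.6), this tangent ranges over $[-(L-\mu)/\Gamma,\ (L-\mu)/\Gamma]$ as $\theta$ ranges over $\mathbb R$. The map $\zeta\mapsto(\zeta-\mu)/(L-\zeta)$ sends $\mathcal L\setminus\{L\}$ onto exactly the corresponding sector. So the values $\zeta$ obtained are dense in $\mathcal L$.

By Lemma 4.3(b), each of these linear fields is a uniform limit on $K$ of drifts of class $(\mu,L)$. The Jacobians of these drifts, averaged over $K$, converge to a matrix with eigenvalue $\zeta$. Any closed convex set containing their numerical ranges must therefore contain $\zeta$, and hence all of $\mathcal L$. ∎

## 5 Examples

### 5.1 A quadratic example

Let $A=(1\ \ 0)$ and $g=0$. For a fair sign $\xi$, take
$$f(p,y,\xi)=\tfrac12(y-\xi p)^2+\tfrac12(p-1)^2.$$
The minimizer of $V$ has $p=1/2$. The kernel chain is $Y_k=(\tau Y_{k-1}+\xi_kp)/(1+\tau)$, and
$$b_\tau(p)=\frac{1+2\tau}{1+\tau}\,p-1,\qquad\Sigma_\tau(p)=\frac{\tau^2p^2}{(1+\tau)^2(1+2\tau)}.$$
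The limit is a gradient flow, as Theorem 3.3(ii) requires, but it converges to $(1+\tau)/(1+2\tau)$. For $\tau>0$ and $p\ne0$ its diffusion is positive, although $\partial_pf$ has no noise at the minimizing value $y=0$.

### 5.2 Rotation under a difference matrix

Let $A$ be the first-difference matrix on $d\ge3$ points, so that $r=1$, and let $g=0$. Fix a skew matrix $S$, a point $p_0$ with $Sp_0\ne0$, and $\delta>0$. Apply Theorem 3.4(ii) on a large ball, with $b(p)=\delta Mp+Sp$ and $U(p)=|p-p_0|^2/2$. The limit (3.4) is
$$P_t=e^{-\delta t}e^{-tM^{-1}S}p_0.$$
The second exponential preserves the norm defined by $M$. Thus the limit starts at the optimal $p$, leaves it, and rotates around the origin with arbitrarily weak damping. The underlying problem is a strongly convex average of two losses.

## 6 Conclusion and future work

When $A$ has a kernel and $\tau$ is fixed, a large penalty slows only the component $p$. The kernel component keeps fluctuating, and averaging over it replaces the gradient of the objective by a monotone field. For $\tau>0$ and $\dim\ker A>\operatorname{rank}A$, every strongly monotone Lipschitz field occurs on any given ball.

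Three questions remain open. For $1\le r\le n$, we realize strongly convex gradients plus skew linear fields, but we do not identify the whole class. For preserving the smoothness constant, the least kernel dimension lies between $\lfloor n/2\rfloor$ and $2n+1$. Finally, when $L\le\tau$, our realization with the sharp constant is only approximate.
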